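\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Backtracking GD for quasilinear problems]{Backtracking Gradient Descent avoids unstable solutions of quasilinear problems with quadratic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Truong proposed Backtracking Gradient Descent (GD) on infinite dimensional spaces as a way to solve nonlinear PDE while avoiding saddle points. The usual stable manifold argument needs a $C^2$ function. However, the energy
$$f(u)=\int_\Omega F(x,u,\nabla u)\,dx-\ip{h}{u}$$
is in general not $C^2$ on $H^1_0(\Omega;\R^m)$, even for analytic $F$. We prove avoidance of saddle points for such energies.

{\bf Theorem.} Let $\Omega$ be bounded and open. Let $F$ be $C^2$ in $(u,\nabla u)$, and convex with bounded second derivative in $\nabla u$, the other second derivatives having subcritical growth. Run Local Backtracking GD with non-increasing learning rates, from a point outside a set which is null for every nondegenerate Gaussian measure. Then:

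1) The sequence does not converge strongly to an unstable solution.

2) If the convexity is strict, it does not converge {\bf weakly} to one.

Assume further that $F$ is uniformly elliptic and $f$ is superlinear at infinity.

3) For $h$ outside a Gaussian null set, the sequence converges geometrically to a strict local minimum.

4) For these $h$, the same holds in all sufficiently fine Galerkin discretisations, with constants independent of the mesh.

5) For scalar problems with analytic $F=F(u,\nabla u)$, smooth boundary and any bounded load, the sequence has finite length and its limit is a stable solution.

Parts 1 and 2 come from an avoidance theorem for functions with locally Lipschitz gradient on Hilbert spaces. Examples show that convexity in $\nabla u$ cannot be dropped, and that Truong's Condition C does not by itself prevent weak convergence to saddle points.
\end{abstract}
\maketitle

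When Gradient Descent (GD) is applied to a nonconvex function, one wants to know that it will not end at a saddle point. On Euclidean spaces this is well understood. For a $C^2$ function with $L$-Lipschitz gradient and a learning rate below $1/L$, almost no initial point is attracted to a critical point whose Hessian has a negative eigenvalue \cite{lee, panageas}. There are versions for several backtracking rules \cite{truong0, musat}, for prescribed variable learning rates \cite{musat2}, and for some less regular functions \cite{cheridito}.

For the energy of an elliptic PDE, the natural place to run GD is the Sobolev space on which the energy is defined. Each step then costs one solution of Poisson's equation. This is the Sobolev gradient method \cite{neuberger}, whose theory for convex quasilinear problems is developed in \cite{farago}. For nonconvex problems, escape from saddle points is usually justified by applying the Euclidean theorems to a fixed discretisation, see for example \cite[Section 6.3]{zhang}. Truong \cite{truong} took up the question directly in infinite dimensions, with nonlinear PDE of Browder's class $(S)_+$ as motivation. He stated that, for $C^2$ functions satisfying Condition C below and generic hyper-parameters, the initial points attracted weakly to saddle points form a shy set.

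In this paper we prove such a statement for quasilinear equations and systems. To our knowledge, no avoidance theorem was available for their energies. We begin with the algorithm.

{\bf Local Backtracking GD:} Let $X$ be a separable real Hilbert space, and $f:X\to\R$ a $C^1$ function whose gradient is Lipschitz on bounded sets. Fix a continuous non-decreasing function $\Lambda>0$ such that $\nabla f$ is $\Lambda(R)$-Lipschitz on $\{\|u\|\le R\}$, and put $L(u)=\Lambda(\|u\|+1)$. Fix $0<\alpha,\beta<1$ and $\delta_0>0$, and let $\Delta=\{\beta^j\delta_0:j\geq 0\}$. As in \cite{truong}, $\hat\delta(u)$ is the largest $\delta\in\Delta$ with $\delta L(u)<\alpha$ and $\delta\|\nabla f(u)\|<1$. We iterate
$$u_{n+1}=u_n-\tau_n\nabla f(u_n),\qquad \tau_n=\min_{k\le n}\hat\delta(u_k).$$
Thus the learning rate is never increased; a similar device is used in \cite{musat}. For the original rule $\tau_n=\hat\delta(u_n)$, see Remark 1.

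More generally, we call a sequence $u_{n+1}=u_n-\tau_n\nabla f(u_n)$ {\em admissible} if the $\tau_n\in\Delta$ are eventually constant, $\tau_nL(u_n)\le\alpha$ and $\tau_n\|\nabla f(u_n)\|\le1$. The last two inequalities give
\begin{equation}\label{descent}
f(u_{n+1})\le f(u_n)-\tfrac12\tau_n\|\nabla f(u_n)\|^2 .
\end{equation}
Hence $\nabla f(u_n)\to0$ along every bounded admissible sequence. Since $\hat\delta$ has a positive lower bound on bounded sets, every bounded run of Local Backtracking GD is admissible.

{\bf Gaussian null sets:} A Borel subset of $X$ is {\em Gaussian null} if it has measure zero for every nondegenerate Gaussian measure $\gamma$ on $X$, with any mean. Such a set is shy in the sense of \cite{hunt}. We use two facts.

(G1) A locally Lipschitz map $X\to X$ is G\^ateaux differentiable outside a Gaussian null set \cite{phelps}.

(G2) The Cameron--Martin space $X_\gamma$ is dense in $X$, and translations by its elements preserve $\gamma$-null sets \cite{bogachev}. Consequently, if $V\subset X_\gamma$ is finite dimensional and a Borel set $A$ meets every translate of $V$ in a Lebesgue null set, then $\gamma(A)=0$. Indeed, Fubini's theorem gives $\int_V\gamma(A-v)\,dv=0$.

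{\bf Quasilinear energies:} Let $\Omega\subset\R^d$ be bounded and open, and let $X=H^1_0(\Omega;\R^m)$ with $\|u\|=\|\nabla u\|_{L^2}$. We identify $H^{-1}$ with $X$. Write $Du=(u,\nabla u)$, and $\zeta=(s,\xi)$ for the corresponding variable in $\R^m\times\R^{md}$. Fix $q\in(2,\infty)$, with $q<2d/(d-2)$ if $d\ge3$, so that $X\subset L^q$ is compact. We assume:

(F1) $F(x,\zeta)$ is measurable in $x$ and $C^1$ in $\zeta$, with $F(\cdot,0)\in L^1$ and $F_\zeta(\cdot,0)\in L^2$.

(F2) With $\omega=(1+|s|^q+|s'|^q+|\xi|^2+|\xi'|^2)^{1/2-1/q}$, we have
$$|F_\xi(x,\zeta)-F_\xi(x,\zeta')|+\omega^{-1}|F_s(x,\zeta)-F_s(x,\zeta')|\le C(|\xi-\xi'|+\omega|s-s'|).$$

(F3) $F$ is convex in $\xi$.

For a load $h\in X$ we put
$$f_0(u)=\int_\Omega F(x,Du)\,dx,\qquad f(u)=f_0(u)-\ip{h}{u}.$$
By H\"older's inequality $f$ is $C^1$ and $\nabla f$ is Lipschitz on bounded sets, see \eqref{lip} below. The critical points are the weak solutions of $-\operatorname{div}F_\xi+F_s=h$.

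We call $z\in X$ {\em regular} if, for almost every $x$, the function $F(x,\cdot)$ is $C^2$ near $Dz(x)$. If $F$ is $C^2$ in $\zeta$, every $z$ is regular. At a regular point the second variation
$$\ip{H(z)\varphi}{\psi}=\int_\Omega F_{\zeta\zeta}(x,Dz)D\varphi\cdot D\psi\,dx$$
defines a bounded self-adjoint operator. A regular critical point is a {\em stable solution} if $H(z)\geq0$, and an {\em unstable solution} otherwise.

Three things prevent us from repeating the Euclidean proof. First, $H(u)$ is not continuous in operator norm. A change of $\nabla u$ of size $1$ on a set of small measure is small in $X$, but it changes $F_{\xi\xi}(x,Du)$ by a fixed amount in $L^\infty$. Already for $d=1$, the energy is $C^2$ only when $F$ is a polynomial of degree at most $2$ in $\xi$ \cite{abbondandolo}. Nor does GD smooth its initial point.

Second, the Euclidean proof pulls a local stable manifold back by the iteration, and uses that bi-Lipschitz maps preserve null sets. In a Hilbert space, a bi-Lipschitz homeomorphism can map a set which is not shy into a hyperplane \cite{lmp}.

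Third, a weakly convergent sequence need not enter any small ball about its limit. To handle weak limits, \cite{truong} introduces the following hypothesis.

{\bf Condition C.} If $u_n\rightharpoonup z$ and $\|\nabla f(u_n)\|\to0$, then $\nabla f(z)=0$.

This makes weak limits critical, but Theorem \ref{examples} shows that it does not keep them away from saddle points. We will use no result of \cite{truong}. Our main result is as follows.

\begin{theorem}\label{main}
Assume (F1)--(F3), and fix any $h,\Lambda,\alpha,\beta,\delta_0$ as above. There is a Gaussian null set $\mathcal E\subset X$ such that the sequences $\{u_n\}$ of Local Backtracking GD have the following properties.

1) If $u_0\notin\mathcal E$, then $\{u_n\}$ does not converge strongly to an unstable solution.

2) Assume that $F$ is strictly convex in $\xi$. Then $f$ satisfies Condition C. If $u_0\notin\mathcal E$, then $\{u_n\}$ does not converge {\bf weakly} to an unstable solution.

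In the remaining parts, assume also that $F$ is $C^2$ in $\zeta$, that $F_{\xi\xi}\ge\lambda I$ for a constant $\lambda>0$, and that $f_0(u)/\|u\|\to\infty$ as $\|u\|\to\infty$.

3) There is a Gaussian null set $\mathcal D\subset X$, depending only on $f_0$, such that if $h\notin\mathcal D$, then $\{u_n\}$ converges strongly for every $u_0$. If moreover $u_0\notin\mathcal E$, then the limit $z$ is a strict local minimum of $f$ in $X$, and $\|u_n-z\|\le C\theta^n$ for some $C$ and $\theta<1$.

4) Let $h\notin\mathcal D$ and $u_0\notin\mathcal E$. Let $X_j\subset X$ be closed subspaces whose orthogonal projections $\Pi_j$ converge pointwise to the identity. Let $\{u^j_n\}$ be the sequence for $f|_{X_j}$ starting at $\Pi_ju_0$, with the same $\Lambda,\alpha,\beta,\delta_0$. Then there are $C$, $\theta<1$ and $j_0$ such that
$$\|u^j_n-z_j\|\le C\theta^n\qquad\text{for all } n\geq 0,\ j\ge j_0,$$
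where $z_j$ is a strict local minimum of $f|_{X_j}$. The distance from $z_j$ to the set of strict local minima of $f$ tends to $0$.

5) Assume that $\partial\Omega$ is smooth, that $F=F(\zeta)$ is real analytic, and that each critical point of $f$ lies in $C^{1,\sigma}(\overline\Omega)$ for some $\sigma\in(0,1)$. (The last assumption is automatic if $m=1$ and the load is a bounded function.) Then $\sum_n\|u_{n+1}-u_n\|<\infty$ for every $u_0$. If $u_0\notin\mathcal E$, the limit is a stable solution.
\end{theorem}

For example, let $d\le3$ and $F=\Phi(\xi)+c(1-|s|^2)^2$ with $c>0$. Part 1 allows any convex $\Phi$ with Lipschitz gradient, such as Huber's regularisation of $|\xi|$. Part 2 allows the area integrand $\sqrt{1+|\xi|^2}$. The integrand $\Phi=|\xi|^2+\sqrt{1+|\xi|^2}$ is allowed in all five parts. Parts 1 to 4 need no regularity of the domain, of the dependence on $x$, or of the solutions.

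What replaces the $C^2$ hypothesis is the following condition. It refers to an auxiliary norm $|\cdot|_*\le C\|\cdot\|$ on the Hilbert space $X$, which may be $\|\cdot\|$ itself.

{\bf Condition E.} The function $f$ satisfies Condition E at $z$, with a bounded self-adjoint operator $H$, if the following holds. Let $u_k\ne v_k$ be bounded sequences with $|u_k-z|_*+|v_k-z|_*\to0$, and put
$$w_k=\frac{u_k-v_k}{\|u_k-v_k\|},\qquad g_k=\frac{\nabla f(u_k)-\nabla f(v_k)}{\|u_k-v_k\|}.$$
If $w_k\rightharpoonup w$, then
$$g_k\rightharpoonup Hw\qquad\text{and}\qquad\liminf_{k\to\infty}\ip{g_k}{w_k}\ge\ip{Hw}{w}.$$

The inequality is an abstract form of ellipticity. Related hypotheses, in which a G\^ateaux Hessian is the sum of a positive part and a compact part, are used in Morse theory for quasilinear problems \cite{skrypnik, lu}.

\begin{theorem}\label{abstract}
Let $X$ be a separable Hilbert space and $f:X\to\R$ a $C^1$ function whose gradient is Lipschitz on bounded sets. Let $\mathcal S$ be the set of critical points at which Condition E holds with an operator $H\not\geq0$. Then there is a Gaussian null set which contains the initial point of every bounded admissible sequence converging in $|\cdot|_*$ to a point of $\mathcal S$.
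\end{theorem}

\begin{proof}
We follow Hadamard's classical method of invariant cones (see \cite{shub}), and use Lindel\"of's lemma as in \cite{panageas}. The new points are that cones are preserved without norm continuity of the Hessian (Step 3), and that the pull-back can be done without invariance of null sets (Step 4).

{\bf Step 1.} We recall an inequality of Baillon--Haddad type. Let $T=\nabla\psi$ be continuous on an open convex set $U$, and let $M$ be a positive invertible operator. For $u,v\in U$ write $\varphi=u-v$ and $\eta=T(u)-T(v)$. If always $0\le\ip{\eta}{\varphi}\le\ip{M\varphi}{\varphi}$, then always
\begin{equation}\label{BH}
\ip{M^{-1}\eta}{\eta}\le\ip{M\varphi}{\varphi}.
\end{equation}
To see this, put $y=M^{-1}\eta$, restrict $\psi$ to $v+\operatorname{span}(\varphi,y)$, and mollify it near the segment $[v,u]$. The Hessians of the mollified function lie between $0$ and $M$ as quadratic forms. We apply the Cauchy--Schwarz inequality to them, integrate along the segment and pass to the limit. This gives $\ip{\eta}{y}\le\ip{M\varphi}{\varphi}^{1/2}\ip{My}{y}^{1/2}$, which is \eqref{BH}.

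{\bf Step 2.} Fix $z\in\mathcal S$. For a unit vector $w$, Condition E shows that $t^{-1}\ip{\nabla f(z+tw)}{w}\to\ip{Hw}{w}$ as $t\downarrow0$. Given unit vectors $w_k\rightharpoonup0$, we can therefore choose $t_k\downarrow0$ so that the pairs $u_k=z+t_kw_k$, $v_k=z$ satisfy $\ip{g_k}{w_k}-\ip{Hw_k}{w_k}\to0$. Condition E then gives $\liminf\ip{Hw_k}{w_k}\ge0$.

Hence for each $c>0$ the spectral subspace of $H$ for $(-\infty,-c]$ is finite dimensional. So the bottom of the spectrum is an isolated eigenvalue $-\mu<0$ of finite multiplicity. Let $P$ be the orthogonal projection onto its eigenspace and $Q=I-P$. There is $0\le\nu<\mu$ with
\begin{equation}\label{gap}
\ip{Hw}{w}\ge-\nu\|w\|^2-(\mu-\nu)\|Pw\|^2\qquad(w\in X).
\end{equation}

{\bf Step 3.} Fix also $\tau\in\Delta$ and an integer $R\geq 1$ with $\tau\Lambda(R)\le\alpha$. Put $T=I-\tau\nabla f$, $a=1+\tau\mu$ and $b=1+\tau\nu$, so that $1\le b<a$. Choose $\epsilon>0$ so small that $a-2\epsilon>1$ and
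\begin{equation}\label{eps}
(b+\epsilon)\Big(a+b+2\epsilon-\frac{(a-2\epsilon)^2}{a+\epsilon}\Big)<(a-2\epsilon)^2 .
\end{equation}
This is possible because at $\epsilon=0$ it reads $b^2<a^2$. Let $M=(a+\epsilon)P+(b+\epsilon)Q$.

We claim that there is $\rho>0$ such that, for all $u,v$ in the open convex set $U=\{u:\|u\|<R,\ |u-z|_*<\rho\}$, in the notation of Step 1,
\begin{equation}\label{two}
\|P\eta-aP\varphi\|\le\epsilon\|\varphi\|,\qquad 0\le\ip{\eta}{\varphi}\le\ip{M\varphi}{\varphi}.
\end{equation}
The lower bound $0$ holds because $\tau\Lambda(R)<1$. If one of the other two inequalities fails for all $\rho=1/k$, we obtain sequences as in Condition E, and we may assume $w_k\rightharpoonup w$. Since $P$ has finite rank, $Pw_k\to Pw$ and $Pg_k\to-\mu Pw$ strongly. So the first inequality holds for large $k$. By Condition E, \eqref{gap} and $\|w\|\le1$,
$$\limsup_{k\to\infty}\,(1-\tau\ip{g_k}{w_k})\le b+(a-b)\|Pw\|^2=\lim_{k\to\infty}\ip{Mw_k}{w_k}-\epsilon.$$
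So the last inequality also holds for large $k$. This proves the claim.

Suppose now that $u,v\in U$ and $\|Q\varphi\|\le\|P\varphi\|$. By \eqref{two} and \eqref{BH},
$$\|P\eta\|\ge(a-2\epsilon)\|P\varphi\|,\qquad
\frac{\|P\eta\|^2}{a+\epsilon}+\frac{\|Q\eta\|^2}{b+\epsilon}\le(a+b+2\epsilon)\|P\varphi\|^2 .$$
With \eqref{eps} these give $\|Q\eta\|\le\|P\eta\|$. We can thus repeat the estimate as long as the iterates of $u$ and $v$ stay in $U$, and each time $\|P\varphi\|$ grows by a factor at least $a-2\epsilon>1$. But $U$ is bounded. Therefore the closure $W=W(z,\tau,R)$ of $\{u:T^n(u)\in U\text{ for all }n\geq 0\}$ satisfies
\begin{equation}\label{cone}
\|P(u-v)\|\le\|Q(u-v)\|\qquad(u,v\in W).
\end{equation}

{\bf Step 4.} Fix $\tau_0,\dots,\tau_{N-1}\in\Delta$. Define locally Lipschitz maps by $G_0=I$ and $G_{k+1}=G_k-\tau_k\nabla f\circ G_k$. We claim that the closed set
$$S=\{u:\ G_N(u)\in W,\quad \tau_kL(G_k(u))\le\alpha\ \text{ for }0\le k<N\}$$
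is Gaussian null. Suppose that $\gamma(S)>0$. Choose nonzero vectors $e_1,e_2,\ldots\in X_\gamma$ which are dense in $X$.

The points $u\in S$ which are isolated in $S\cap(u+\R e_i)$ form a Borel set, since for $j>l$ the condition that $u+te_i\notin S$ for all $1/j\le|t|\le1/l$ is open. This set meets each line parallel to $e_i$ in a countable set, so it is $\gamma$-null by (G2). Using also (G1), we find $u\in S$ which is not isolated in any $S\cap(u+\R e_i)$, and at which $G_0,\dots,G_N$ have G\^ateaux derivatives $A_0,\dots,A_N$.

Near $G_k(u)$ the map $\tau_k\nabla f$ is $\alpha$-Lipschitz. Taking difference quotients in the definition of $G_{k+1}$, we get
$$\|A_{k+1}v-A_kv\|\le\alpha\|A_kv\|\qquad(v\in X).$$
If $A_k$ is invertible, this says that $\|A_{k+1}A_k^{-1}-I\|\le\alpha<1$, so $A_{k+1}$ is invertible. Since $A_0=I$, we conclude that $A_N$ is onto.

On the other hand, for each $i$ there are nonzero $t_j\to0$ with $u+t_je_i\in S$. Applying \eqref{cone} to $G_N(u+t_je_i)$ and $G_N(u)$ gives $\|PA_Ne_i\|\le\|QA_Ne_i\|$. By density and surjectivity, $\|Pv\|\le\|Qv\|$ for all $v\in X$. This is impossible because $P\neq0$.

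{\bf Step 5.} The normed space $(X,|\cdot|_*)$ is separable. So for each pair $(\tau,R)$ as in Step 3, countably many of the balls $\{|u-z|_*<\rho(z,\tau,R)\}$, $z\in\mathcal S$, cover $\mathcal S$. Call their centres $z_i$.

Let $\{u_n\}$ be bounded, admissible and $|\cdot|_*$-convergent to a point of $\mathcal S$, with $\tau_n=\tau$ for $n\ge n_0$. Let $r=\sup_{n\ge n_0}\|u_n\|$, and let $R$ be the integer in $(r,r+1]$. Then $\tau\Lambda(R)\le\alpha$, by continuity and monotonicity of $\Lambda$. From some time $N\geq n_0$ on, the sequence stays in one of the selected balls, so $u_N\in W(z_i,\tau,R)$. Thus $u_0$ belongs to one of the sets $S$ of Step 4. There are only countably many choices of $\tau,R,i,N,\tau_0,\dots,\tau_{N-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We omit the variable $x$. For measurable $B\subset\Omega$, put $[\varphi]_B=\|\nabla\varphi\|_{L^2(B)}+\|\varphi\|_{L^q(B)}$. If $\|u\|,\|v\|\le R$, the weight $\omega$ formed from $Du$ and $Dv$ is bounded in $L^{2q/(q-2)}$. Hence $\|\omega\varphi\|_{L^2(B)}\le C_R\|\varphi\|_{L^q(B)}$, and (F2) gives
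\begin{equation}\label{lip}
\int_B|(F_\zeta(Du)-F_\zeta(Dv))\cdot D\varphi|\le C_R\|u-v\|\,[\varphi]_B .
\end{equation}
Likewise $\int_B|F_{\zeta\zeta}(Du)D\psi\cdot D\varphi|\le C_R\|\psi\|[\varphi]_B$ for regular $u$. Next, put
$$E(u,v)=(F_\xi(v,\nabla u)-F_\xi(v,\nabla v))\cdot\nabla(u-v),$$
which is non-negative by (F3). Each of the remaining terms of $(F_\zeta(Du)-F_\zeta(Dv))\cdot D(u-v)$ is at most $C\omega|u-v|(|\nabla(u-v)|+\omega|u-v|)$ in absolute value. Therefore
\begin{equation}\label{mono}
\int_B\big|(F_\zeta(Du)-F_\zeta(Dv))\cdot D(u-v)-E(u,v)\big|\le C_R\|u-v\|\,\|u-v\|_{L^q(B)} .
\end{equation}

1) We take $|u|_*=\|\nabla u\|_{L^1}$, and show that Condition E holds at every regular $z$, with $H=H(z)$. Let $u_k,v_k,w_k,w$ be as in that condition. It is enough to prove the conclusions along a subsequence of any given subsequence. By Poincar\'e's inequality in $L^1$, we may thus assume that $Du_k,Dv_k\to Dz$ almost everywhere. Put
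$$A=F_{\zeta\zeta}(Dz),\qquad p_k=\frac{F_\zeta(Du_k)-F_\zeta(Dv_k)}{\|u_k-v_k\|}.$$
Since $z$ is regular, $|p_k-ADw_k|\le\epsilon_k|Dw_k|$ for measurable functions $\epsilon_k$ tending to $0$ almost everywhere. By Egorov's theorem there is a set $B$, of arbitrarily small measure, outside which $\epsilon_k\to0$ uniformly and $A$ is bounded. Then $p_k-ADw_k\to0$ in $L^2(\Omega\setminus B)$.

For $\varphi\in X$ it follows that $\int_{\Omega\setminus B}p_k\cdot D\varphi\to\int_{\Omega\setminus B}ADw\cdot D\varphi$. By \eqref{lip}, $|\int_Bp_k\cdot D\varphi|\le C[\varphi]_B$ uniformly in $k$. Letting $|B|\to0$ proves $g_k\rightharpoonup Hw$.

The $\xi\xi$-block of $A$ is positive semidefinite, and $w_k\to w$ in $L^q$. Hence
$$\liminf_{k\to\infty}\int_{\Omega\setminus B}p_k\cdot Dw_k\ge\int_{\Omega\setminus B}ADw\cdot Dw .$$
On $B$ we have no approximation of $p_k$, but \eqref{mono} and $E\ge0$ give
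$$\liminf_{k\to\infty}\int_Bp_k\cdot Dw_k\ge-C\|w\|_{L^q(B)}.$$
Adding these and letting $|B|\to0$ proves Condition E.

Let $\mathcal E$ be the set given by Theorem \ref{abstract}. Then no bounded admissible sequence starting outside $\mathcal E$ converges in $|\cdot|_*$ to an unstable solution. This contains part 1.

2) We use the argument of Leray and Lions \cite{leray}. Let $\{u_n\}$ be any sequence with $u_n\rightharpoonup z$ and $\nabla f(u_n)\to0$. Then $\ip{\nabla f(u_n)-\nabla f(z)}{u_n-z}\to0$ and $u_n\to z$ in $L^q$. By \eqref{mono}, $E(u_n,z)\to0$ in $L^1$.

For fixed $x$, the function $\xi\mapsto(F_\xi(z,\xi)-F_\xi(z,\nabla z))\cdot(\xi-\nabla z)$ is continuous, positive for $\xi\ne\nabla z$, and non-decreasing on rays from $\nabla z$. So along any subsequence for which $E(u_n,z)\to0$ almost everywhere, we have $\nabla u_n\to\nabla z$ almost everywhere. Thus $\nabla u_n\to\nabla z$ in measure. Since the gradients are bounded in $L^2$, we get $|u_n-z|_*\to0$. By \eqref{lip} and Vitali's theorem, $\nabla f(u_n)\rightharpoonup\nabla f(z)$, so $z$ is critical. This is Condition C.

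A weakly convergent run of the algorithm is bounded, hence admissible, and $\nabla f(u_n)\to0$. It therefore converges in $|\cdot|_*$, and part 2 follows from the choice of $\mathcal E$.

3) From now on $E(u,v)\ge\lambda|\nabla(u-v)|^2$. The proof of part 2 then gives:

(PS) If $u_n\rightharpoonup z$ and $\nabla f(u_n)\to0$, then $u_n\to z$ strongly.

Also, for $\|u\|,\|v\|\le R+1$ and $\varphi=u-v$, inequality \eqref{mono} gives
\begin{equation}\label{garding}
\ip{\nabla f(u)-\nabla f(v)}{\varphi}\ge\lambda\|\varphi\|^2-C\|\varphi\|\,\|\varphi\|_{L^q}.
\end{equation}
The same lower bound follows for $\ip{H(u)\varphi}{\varphi}$, for all $\varphi$ and $\|u\|\le R$. Since $X\subset L^q$ is compact, every dense subspace of $X$ contains a finite dimensional subspace $V\ne0$ such that $C\|\varphi\|_{L^q}\le\frac\lambda2\|\varphi\|$ on $V^\perp$. Then
\begin{equation}\label{fibre}
\ip{\nabla f(u)-\nabla f(v)}{u-v}\ge\tfrac\lambda2\|u-v\|^2\quad\text{if }u-v\in V^\perp,\ \|u\|,\|v\|\le R+1 .
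\end{equation}
In the rest of the proof, $P$ and $Q$ denote the orthogonal projections onto $V$ and $V^\perp$.

{\bf Generic loads.} Smale's theorem \cite{smale} does not apply to $\nabla f_0$, which need not be $C^1$, but its method does. Put
$$\mathcal D_R=\{\nabla f_0(u):\ \|u\|\le R,\ \ker H(u)\ne0\},\qquad\mathcal D=\bigcup_{R=1}^\infty\mathcal D_R .$$
We first check that $\mathcal D_R$ is closed. Suppose that $\|u_k\|\le R$, $\nabla f_0(u_k)$ converges, $H(u_k)\varphi_k=0$ and $\|\varphi_k\|=1$. By (PS), applied with the limit as load, we may assume that $u_k\to u$ strongly, $Du_k\to Du$ almost everywhere, and $\varphi_k\rightharpoonup\varphi$. By \eqref{garding} for $H(u_k)$, we have $\varphi\ne0$. Egorov's theorem and the estimate after \eqref{lip} show that $H(u_k)\psi\to H(u)\psi$ for each $\psi\in X$. Hence $H(u)\varphi=0$, as required.

Given $\gamma$, choose $V\subset X_\gamma$ as above, and fix $h'\in V^\perp$. Let $O$ be the set of $p\in V$ for which the equation $Q\nabla f_0(p+w)=h'$ has a solution $w\in V^\perp$ with $\|p+w\|<R+1$. By \eqref{fibre} the solution $w(p)$ is unique. For small $t>0$, the map $w\mapsto w-t(Q\nabla f_0(p'+w)-h')$ is a uniform contraction of a small closed ball about $w(p)$, for all $p'$ near $p$. So $O$ is open and $w(\cdot)$ is locally Lipschitz.

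The map $\Theta(p)=P\nabla f_0(p+w(p))$ from $O$ to $V$ is then locally Lipschitz. By Rademacher's theorem and the area formula, the points where it has no invertible derivative are mapped to a Lebesgue null set $Z\subset V$.

Suppose that $\Theta'(p)$ exists and is invertible, that $u=p+w(p)$ has norm at most $R$, and that $H(u)\varphi=0$. For $v\in V$ put $u_t=p+tv+w(p+tv)$. Since $\|u_t-u\|=O(t)$, Condition E at $u$ gives
$$\ip{\Theta(p+tv)-\Theta(p)}{\varphi}=\ip{\nabla f_0(u_t)-\nabla f_0(u)-H(u)(u_t-u)}{\varphi}=o(t).$$
So $\varphi$ is orthogonal to $\Theta'(p)V=V$. But $\ip{H(u)\varphi}{\varphi}\ge\frac\lambda2\|\varphi\|^2$ on $V^\perp$, and hence $\varphi=0$. This shows that $\mathcal D_R\cap(h'+V)\subset h'+Z$. By (G2), $\gamma(\mathcal D_R)=0$. Thus $\mathcal D$ is Gaussian null.

{\bf Convergence.} Let $h\notin\mathcal D$, so that $H(z)$ is injective at every critical point $z$. For sequences as in Condition E, inequality \eqref{garding} shows that
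\begin{equation}\label{nonzero}
\limsup_{k\to\infty}\ip{g_k}{w_k}\le0\quad\Longrightarrow\quad w\ne0 .
\end{equation}
If other critical points accumulated at $z$, we would have such sequences with $g_k=0$, and so $H(z)w=0$ with $w\ne0$. Hence critical points are isolated.

Let $\{u_n\}$ be an admissible sequence or a run of the algorithm. By \eqref{descent} and the growth of $f_0$ it is bounded, so it is admissible in both cases. By (PS) it is relatively compact and its cluster points are critical. Since $\|u_{n+1}-u_n\|\to0$, its cluster set is connected. It therefore converges to a critical point $z$.

If $u_0\notin\mathcal E$, then $H(z)\ge0$. By injectivity, $\ip{H(z)w}{w}>0$ for all $w\ne0$. It follows that there are $c>0$ and $0<\rho\le\frac12$ with
$$\ip{\nabla f(u)-\nabla f(v)}{u-v}\ge c\|u-v\|^2\qquad(u,v\in B(z,\rho)).$$
Indeed, otherwise \eqref{nonzero} and Condition E would give $w\ne0$ with $\ip{H(z)w}{w}\le0$. So $f$ is strongly convex on $B(z,\rho)$, and $z$ is a strict local minimum.

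If $u\in B(z,\rho)$ and $\tau L(u)\le\alpha$, then $\tau\nabla f$ is $\alpha$-Lipschitz on this whole ball. By \eqref{BH} with $M=(1-\tau c)I$,
\begin{equation}\label{contract}
I-\tau\nabla f\ \text{ is $(1-\tau c)$-Lipschitz on }B(z,\rho).
\end{equation}
This gives the geometric rate.

4) It suffices to show that every sequence of indices $j\to\infty$ has a subsequence along which the estimate holds with common $C,\theta$, and $z_j$ converges to a strict local minimum of $f$. (If no common constants existed, we could choose $j_k\to\infty$ for which $C=k$, $\theta=1-1/k$ fail.)

The values $f(\Pi_ju_0)$ are bounded. So all the $u^j_n$ lie in one ball, and all their learning rates $\tau^j_n$ lie in one finite subset of $\Delta$. Pass to a diagonal subsequence such that, for each $n$, we have $\tau^j_n=\tau_n$ for large $j$. The gradient of $f|_{X_j}$ is $\Pi_j\nabla f$. By induction on $n$, we get $u^j_n\to v_n$, where $v_0=u_0$ and $v_{n+1}=v_n-\tau_n\nabla f(v_n)$.

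The $\tau_n$ are non-increasing and take finitely many values, and the inequalities in the definition of admissibility pass to the limit. So $\{v_n\}$ is admissible. By the proof of part 3 it converges to a strict local minimum $z$, with $c$ and $\rho$ as there.

For large $j$, let $z_j$ minimise $f$ on $X_j\cap\overline B(z,\rho/2)$. Then
$$\tfrac c2\|z_j-z\|^2\le f(z_j)-f(z)\le f(\Pi_jz)-f(z)\to0 .$$
So for large $j$ the point $z_j$ is interior, is a strict local minimum of $f|_{X_j}$, and satisfies $\Pi_j\nabla f(z_j)=0$. Choose $N$ with $\|v_N-z\|<\rho/4$. For large $j$ we have $\|u^j_N-z_j\|<\rho/2$. By \eqref{contract}, $\|\Pi_j\|\le 1$ and induction,
$$\|u^j_{n+1}-z_j\|\le(1-c\tau^j_n)\|u^j_n-z_j\|\qquad(n\ge N).$$
The $\tau^j_n$ have a common positive lower bound and the $u_n^j$ are uniformly bounded, so part 4 follows.

5) We first justify the statement in parentheses. Here (F2) and ellipticity give
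\begin{gather*}
F_\xi\cdot\xi\ge\tfrac\lambda2|\xi|^2-C(1+|s|^q),\qquad |F_\xi|\le C(1+|\xi|+|s|^{q/2}),\\
|F_s|\le C(1+|s|^{q-1}+|\xi|^{2-2/q}).
\end{gather*}
For $m=1$ and a bounded load, weak solutions in $H^1_0$ of equations with this structure are bounded \cite[Chapter 4]{lu2}. Bounded solutions of such uniformly elliptic equations on smooth domains lie in $C^{1,\sigma}(\overline\Omega)$ \cite{lieberman}.

As in part 3, $\{u_n\}$ has a strong cluster point $z$, which is critical. We will prove a \L ojasiewicz--Simon inequality \cite{simon} on a full neighbourhood of $z$ in $X$. The idea of using analyticity only on a smaller space appears, for nonlocal functionals on $L^2$, in \cite{feireisl}.

Let $Y=X\cap C^{1,\sigma}(\overline\Omega)$, with $\sigma$ such that $z\in Y$. Choose $V\subset C_c^\infty$ satisfying \eqref{fibre} with $R=\|z\|$. We use the following form of Schauder's theorem \cite{morrey}. If a linear divergence form system on a smooth domain has uniformly positive leading part, and its coefficients and data $a_0,a_1$ are in $C^{0,\sigma}(\overline\Omega)$, then every $H^1_0$ solution with right side $a_0+\operatorname{div}a_1$ lies in $Y$.

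Composition with a real analytic function is an analytic operation on the Banach algebra $C^{0,\sigma}(\overline\Omega)$. So $f:Y\to\R$ is analytic, and so is $\nabla f=\nabla f-\nabla f(z):Y\to Y$, by Schauder's theorem for the Laplacian. The operator $QH(z)$ is invertible on $V^\perp$ by \eqref{fibre}. If $QH(z)w\in Y$, then $H(z)w\in Y$, and hence $w\in Y$ by Schauder's theorem. So $QH(z)$ is also invertible on $Y\cap V^\perp$.

The analytic implicit function theorem now gives an analytic map $p\mapsto U(p)\in Y$, defined near $0\in V$, with
$$U(0)=z,\qquad P(U(p)-z)=p,\qquad Q\nabla f(U(p))=0.$$
The analytic function $\phi=f\circ U$ has gradient $\nabla\phi(p)=\nabla f(U(p))$. By \L ojasiewicz's inequality in the finite dimensional space $V$, there is $\vartheta\in(0,\frac12]$ with $|\phi(p)-\phi(0)|^{1-\vartheta}\le C\|\nabla\phi(p)\|$ near $0$.

Let $u$ be close to $z$ in the norm of $X$, and put $p=P(u-z)$. Then $u-U(p)\in V^\perp$, while $\nabla f(U(p))\in V$. So \eqref{fibre} gives $\|u-U(p)\|\le\frac2\lambda\|\nabla f(u)\|$. Since $\nabla f$ is Lipschitz near $z$, we deduce
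$$\|\nabla\phi(p)\|\le C\|\nabla f(u)\|,\qquad|f(u)-\phi(p)|\le C\|\nabla f(u)\|^2 .$$
Therefore $|f(u)-f(z)|^{1-\vartheta}\le C\|\nabla f(u)\|$ on a ball $B(z,\rho)\subset X$.

We conclude as in \cite{absil}. The numbers $e_n=f(u_n)-f(z)$ decrease to $0$. If one of them vanishes, the sequence is stationary from then on. Otherwise, whenever $u_n\in B(z,\rho)$, concavity and \eqref{descent} give
$$e_n^\vartheta-e_{n+1}^\vartheta\ge\tfrac\vartheta2e_n^{\vartheta-1}\|\nabla f(u_n)\|\,\|u_{n+1}-u_n\|\ge c\|u_{n+1}-u_n\|.$$
Choose $N$ with $\|u_N-z\|+e_N^\vartheta/c<\rho$. By induction the sequence stays in the ball from time $N$ on, and its remaining length is at most $e_N^\vartheta/c$. If $u_0\notin\mathcal E$, the limit is stable by part 1.
\end{proof}

We next show that the structure used above is needed. The first example contradicts parts 4 and 5 of the main theorem of \cite{truong} as they are stated. (The proof there projects the sequence to a plane, but the projected sequence is not an orbit of the projected map.)

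\begin{theorem}\label{examples}
1) There is a polynomial of degree $4$ on a separable Hilbert space, which satisfies Condition C and has three critical points, with the following property. For all hyper-parameters, Local Backtracking GD (with either rule) converges weakly to a nondegenerate saddle point from a non-empty open set of initial points.

2) Let $\Omega=(0,\pi)$, $m=3$, $h=0$, $\delta_0=1$, and let $\alpha,\beta$ be given. There is an integrand $F$ satisfying (F1) and (F2), which is $C^\infty$ in $\zeta$ with bounded second derivatives, and a constant $\Lambda$, with the following property. Local Backtracking GD converges strongly to an unstable solution from a non-empty open subset of $X\cap C^1(\overline\Omega)$. This set is not Gaussian null in $X$.
\end{theorem}

\begin{proof}
1) On $L^2(0,1)\oplus\R e_1\oplus\R e_2$, let $B$ be multiplication by the variable on the first summand, with $Be_1=2e_1$ and $Be_2=4e_2$. Put
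$$f(u)=\tfrac12\ip{Bu}{u}+\tfrac14(\|u\|^2-3)^2,\qquad\nabla f(u)=Bu-(3-\|u\|^2)u .$$
The critical points are $0$ and $\pm e_1$, and $f(\pm e_1)=2$. The Hessian $B-3I$ at $0$ is invertible and has the eigenvalues $\pm1$.

Suppose that $u_n\rightharpoonup z\neq0$ and $\nabla f(u_n)\to0$. Along a subsequence $3-\|u_n\|^2\to\ell\le3$, and $Bz=\ell z$. So $\ell=2$. Since this eigenvalue is simple and isolated, the subsequence converges strongly, and $z=\pm e_1$. In particular Condition C holds.

The open set $\{f<2\}$ contains every $u\in L^2(0,1)$ with $\|u\|^2=3$. A run which starts in it is bounded, has $\nabla f(u_n)\to0$, and has $f(u_n)\le f(u_0)<2$. By the previous paragraph, its only weak cluster point is $0$.

2) Write $u=(t,y,w)$. The component $y$ carries the instability, and $t$ serves as a clock. A region of concavity in $w'$ will amplify a small copy of the unstable mode, which is then subtracted from $y$. For a small $\kappa>0$, put
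$$F_0=\tfrac\kappa2\big(\tfrac18t'^2+y'^2-\tfrac43y^2+w'^2\big),\qquad a=1+\tfrac\kappa3,\quad b=1-\tfrac{2\kappa}3,\quad c=1-\tfrac\kappa8 .$$
Note that $ab<c^2$. Let $e$ be $\sin x$, normalised in $H^1_0$. A GD step for $F_0$ with learning rate $1$ multiplies $t$ by $c$ and the $e$-component of $y$ by $a$. It multiplies $w$ and the other Fourier modes of $y$ by numbers in $[1-\kappa,b]$.

Let $\Omega_k=\{\frac1{k+1}<|x-\frac\pi2|\le\frac1k\}$ and $S_k=1_{\Omega_k}\operatorname{sign}(x-\frac\pi2)$. Define $\epsilon_k>0$ by
$$\epsilon_k^2(1+\kappa)^k\int_{\Omega_k}e^2=a^{k+2}.$$
Then $\epsilon_k\to0$, and we fix $k_0$ with $\epsilon_k\le\kappa$ for $k\ge k_0$. We divide the times $n\geq 0$ into consecutive stages $k=k_0,k_0+1,\dots$, where stage $k$ has $k^2+k+2$ steps. Within stage $k$, we define quadratic forms $B_n(x;y,w')$ to be, in this order,
\begin{gather*}
-\epsilon_kS_kyw'\ \text{ (once)},\qquad-\kappa1_{\Omega_k}w'^2\ \text{ ($k$ times)},\\
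\epsilon_kS_kyw'\ \text{ (once)},\qquad0\ \text{ ($k^2$ times)}.
\end{gather*}

Consider first the linear iteration whose $n$-th step is the GD step for $F_0+B_n$. Suppose that $(y,w)=(e,0)$ at the start of stage $k$. Since $S_ke$ has mean zero, after $k+1$ steps we have $y=a^{k+1}e$ and $w'=\epsilon_k(1+\kappa)^kS_ke$. After one more step,
$$\ip{y}{e}=a^{k+2}-\epsilon_k^2(1+\kappa)^k\int_{\Omega_k}e^2=0 .$$

For general data, let $p_k=|\ip{y}{e}|$ and $r_k=\|y-\ip{y}{e}e\|+\|w'\|_\infty$ at the start of stage $k$. The steps are uniformly bounded operators for the norm $\|y\|+\|w'\|_\infty$. By linearity and the cancellation above,
$$p_{k+1}\le C^ka^{k^2}r_k,\qquad r_{k+1}\le C^kb^{k^2}(p_k+r_k).$$
So $m_k=(b/a)^{k^2/2}p_k+r_k$ satisfies $m_{k+1}\le2C^k(ab)^{k^2/2}m_k$. A time $n$ in stage $k$ equals $k^3/3+O(k^2)$. Hence the first $n$ steps have norm at most $(ab)^{n/2}\exp(O(n^{2/3}))$, and for some $K$,
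\begin{equation}\label{decay}
\|y_n\|+\|w_n'\|_\infty\le Kc^n(\|y_0\|+\|w_0'\|_\infty).
\end{equation}

We now make the iteration autonomous. Take $\chi\in C_c^\infty((-2,2)^3)$ equal to $1$ on $[-1,1]^3$, let $\eta=\kappa/100$, and put
$$F=F_0+\sum_{n\ge0}\chi\Big(\frac{(t-c^n,\,y,\,w')}{\eta c^n}\Big)B_n(x;y,w').$$
The summands have disjoint supports in $t$. For each $x$ only finitely many of them are nonzero, so $F(x,\cdot)$ is smooth and equals $F_0$ near $0$. In particular $0$ is an unstable solution. By scaling, $|F_{\zeta\zeta}|\le C\kappa$ with $C$ independent of $\kappa$. So we may take $\Lambda=C'\kappa<\alpha$.

Fix $\bar t\in C_c^\infty(\Omega)$ equal to $1$ on $[\frac\pi2-1,\frac\pi2+1]$, and let $u_0$ be close enough to $(\bar t,0,0)$ in $C^1$. By \eqref{decay}, the linear iteration satisfies $|t_n-c^n|,|y_n|,|w_n'|<\eta c^n$ on that interval, for all $n$. Thus $F(x,\cdot)=F_0+B_n$ near $Du_n(x)$ for almost every $x\in\Omega$. Also $\|\nabla f(u_n)\|\le\Lambda(\|\bar t\|+1)<1$ if $\kappa$ is small, so $\hat\delta(u_n)=1$. Hence the linear iteration is the run of Local Backtracking GD, and it converges to $0$.

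Finally, $X\cap C^1(\overline\Omega)$ is a separable Banach space which is dense in $X$. A nondegenerate Gaussian measure on it is nondegenerate on $X$, and gives positive mass to our open set.
\end{proof}

{\bf Remarks:}

1) Parts 1, 2, 3 and 5 of Theorem \ref{main} were proved for all admissible sequences. If $F_\zeta$ is uniformly Lipschitz in $\zeta$, we can take $\Lambda$ constant. A bounded run of the original rule $\tau_n=\hat\delta(u_n)$ is then admissible, because $\nabla f(u_n)\to0$. So in this case these parts hold for the original rule, with all hyper-parameters.

For general $\Lambda$, part 3 holds for the original rule for all but countably many $\alpha$. Indeed, the proof of convergence uses only a positive lower bound on $\tau_n$. The critical points are countable in number, and $\hat\delta$ is constant near each critical point $z$ with $\alpha/L(z)\notin\Delta$.

2) The sets $\mathcal E$ and $\mathcal D$ are countable unions of closed Gaussian null sets. They are therefore meagre as well as shy. The Gaussian measure is allowed to have smooth samples, so the theorem also applies to smooth random initial points and loads.

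3) Theorem \ref{main} does not follow from the Euclidean theorems by refining a mesh. The energy in part 2 of Theorem \ref{examples} is $C^2$ on every finite dimensional subspace, and its learning rate is below $1/\Lambda$. So each discretisation avoids unstable critical points almost surely \cite{panageas}, while the PDE iteration does not. The proof of $g_k\rightharpoonup Hw$ did not use (F3), so this example also shows that the inequality in Condition E cannot be dropped from Theorem \ref{abstract}.

4) By part 4 of Theorem \ref{main}, accuracy $\epsilon$ is reached in $O(\log(1/\epsilon))$ discrete Poisson solves on all fine meshes. The implied constant depends on $f$ and $u_0$, and our proof gives no explicit bound for it.

5) Assumption (F2) restricts $F$ to at most quadratic growth in $\xi$, with bounded $F_{\xi\xi}$. Thus the $p$-Laplacian with $p\ne2$ is not covered. We also do not know whether, for systems with $F=F(\zeta)$, convexity in $\xi$ can be weakened to quasiconvexity. The integrand in Theorem \ref{examples} depends on $x$ discontinuously, and does not decide this.

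\end{document}
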